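# Solution of the Average-Cost Optimality Equation for Pest Control through Partial Catastrophes

Claude

*Autonomous unpublished manuscript*

An immigration-emigration process with arbitrary constant rates is controlled by catastrophes that need not destroy the whole population. The admissible class contains the total, binomial, uniform and geometric catastrophes. We assume a stability condition and an unbounded, nondecreasing, subexponential damage rate, which must also be convex unless the catastrophes are total. We prove that a specified control-limit policy is average-cost optimal among all history-dependent policies, and that the average cost is unimodal in the control limit. For geometric and total catastrophes with linear damage, the optimality equation is solved in closed form.

## 1. Introduction

Two questions are usually asked about an average-cost Markov decision process on the nonnegative integers. The first is whether a control-limit policy is optimal, that is, a policy that acts exactly when the state is at or above a critical number. The second is how that number and the relative values can be computed. The first is most often settled by showing that successive approximations preserve some property of the value function, such as monotonicity.

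For pest populations, both questions have been studied mainly for *total* catastrophes, which leave no survivors. Kyriakidis and Abakuks [1] treated an immigration-birth process, and Economou [2] a compound immigration process. For the immigration-emigration process, Kyriakidis [3] proved that some control-limit policy is optimal when the damage rate is nondecreasing, unbounded and of polynomial growth. In [4] he solved the optimality equation for equal immigration and emigration rates and linear damage. He then used Bather's results [5] to prove that a particular control-limit policy is optimal among stationary policies. For unequal rates, the direct method of [4] gave only a sufficient condition for the critical number to be 1. Recently, Wang and Pang [6] proved threshold optimality and unimodality for a batching model with abandonment, in which the action again empties the system.

A real treatment generally leaves survivors. The standard models for this are the binomial, uniform and geometric catastrophes (see Brockwell et al. [7], Economou [8] and, for random survival probabilities, Gallo and Roldán-Correa [9]). Control through uniform catastrophes was approached algorithmically in [10]. Removing one individual at a time is the classical problem of service-rate control [11], and threshold results for batch service go back to Deb and Serfozo [12]. We know of no earlier proof of control-limit optimality for the three standard kinds of partial catastrophe. The difficulty is that the benefit of a partial catastrophe is the difference of two increasing functions of the population size, so monotonicity of the relative values no longer suffices.

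The present paper extends the main result of [4], and with it the structural result of [3], to a class of catastrophes containing all these kinds. Under Conditions 1–3 below, and for arbitrary immigration and emigration rates, we prove that the first local minimizer of the average cost within the control-limit class is optimal among all policies. The critical number and the relative values are expressed through one equilibrium distribution. The key step is a commutation relation between the catastrophes and the population dynamics, which gives a maximum principle for the increments of the benefit. Commuting a difference operator with a birth-death generator is a familiar device (see Chafaï and Joulin [13]), and our summation over the set where a solution is negative adapts a standard $L^1$ argument for elliptic equations (see Brezis and Strauss [14]).

Section 2 describes the model. Section 3 selects a candidate policy, and Section 4 proves its optimality (Proposition 4.5). Section 5 gives closed forms and numerical values. Section 6 shows that the result can fail without convexity, or for catastrophes that are merely monotone. Section 7 concludes.

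## 2. The Model

Pests immigrate at rate $\nu>0$ and, when any are present, emigrate at rate $\mu\ge0$. Put $\theta=\mu/\nu$. A population of size $i$ causes damage at rate $d_i$. Catastrophes can be introduced at any rate $u\in[0,1]$, at a cost of $ku$ per unit time, where $k>0$.

Each catastrophe draws an independent copy of a random vector $(A,\xi,B)$ with values in $\{0,1\}\times[0,1]\times\{0,1,\dots\}$. The joint law is arbitrary. First $A$ pests are killed, then each remaining pest survives independently with probability $\xi$, and finally $B$ more are killed. The number of survivors out of $i$ is thus

$$J_i=\bigl(\operatorname{Bin}((i-A)^+,\xi)-B\bigr)^+ .\tag{2.1}$$

The usual catastrophes are obtained as follows.

| Catastrophe | $A$ | $\xi$ | $B$ |
|---|---|---|---|
| Total | 0 | 0 | 0 |
| Binomial | 0 | $p<1$ | 0 |
| Uniform on $\{0,\dots,i-1\}$ | 1 | uniform on $[0,1]$ | 0 |
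| Geometric | 0 | 1 | geometric |

By adding pests one at a time, we may arrange that $J_{i+1}-J_i\in\{0,1\}$. The number of victims $V_i=i-J_i$ then increases to a limit $V$, which is $A+B$ if $\xi=1$ and is infinite otherwise. Call a sequence *subexponential* if it is $O(z^i)$ for every $z>1$. Sections 2–5 assume the following.

**Condition 1.** $EV>\max\{0,\nu-\mu\}$.

**Condition 2.** The sequence $\{d_i\}$ is nondecreasing, unbounded and subexponential, with $d_0=0$.

**Condition 3.** Either $\{d_i\}$ is convex or the catastrophes are total.

Condition 1 is automatic for total, binomial and uniform catastrophes. Remark 4.7 explains why it is needed in general.

We use the convention $0^0=1$. For a sequence $h$, write $\Delta h_i=h_{i+1}-h_i$, with $\Delta h_{-1}=0$, and

$$Qh(i)=\nu\Delta h_i-\mu\Delta h_{i-1},\qquad Kh(i)=Eh_{J_i}.$$

The generator under action $u$ is $G_u=Q+u(K-I)$. Condition 1 gives $\delta:=\Pr(V_1=1)>0$. For nondecreasing $h$ and $i\ge1$,

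$$h_i-Kh(i)=E\sum_{l=1}^{V_i}\Delta h_{i-l}\ \ge\ \delta\,\Delta h_{i-1}.\tag{2.2}$$

A *policy* is any nonanticipating, possibly randomized, choice of rates $u(t)$. If $X_t$ is the resulting population size, then $y(X_t)-\int_0^tG_{u(s)}y(X_s)\,ds$ is a martingale for each bounded $y$. The objective is to minimize the long-run value of

$$\frac1t\,E\int_0^t\bigl[d_{X_s}+ku(s)\bigr]\,ds.\tag{2.3}$$

The control-limit policy $P_x$ takes $u=1$ in states $i\ge x$ and $u=0$ elsewhere. Let $\mathbf P=\{P_x:x\ge1\}$.

We shall use the following case of the exponential ergodic theorem [15, Theorem 5.2].

**(E)** *Let a countable Markov chain have bounded rates, generator $G$, and a state accessible from every state. Suppose that $v\ge1$, that $Gv$ is finite, and that $Gv\le-\gamma v$ outside a finite set for some $\gamma>0$. Then there is a unique equilibrium distribution $\pi$, we have $\pi v<\infty$, and there are $\gamma_1,\gamma_2>0$ such that $|E_iy(X_t)-\pi y|\le\gamma_1v_ie^{-\gamma_2t}$ whenever $|y|\le v$.*

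For $y=O(v)$ it follows that $\pi Gy=0$, and that $h_i=\int_0^\infty(E_iy(X_t)-\pi y)\,dt$ is an $O(v)$ solution of $Gh=\pi y-y$.

To apply (E), put

$$\psi(z)=(z-1)(\nu-\mu/z),\qquad \varepsilon(z)=1-Ez^{-V}-\psi(z).$$

There is $z_0>\max\{1,\theta\}$ such that

$$\varepsilon(z)>0,\qquad 1<z<z_0.\tag{2.4}$$

For $\theta\le1$, this holds because $\varepsilon(z)/(z-1)\to EV-\nu+\mu>0$ as $z\downarrow1$. For $\theta>1$, it holds because $\varepsilon$ is continuous and $\psi\le0$ on $(1,\theta]$.

With $v_i=z^i$ we have $G_1v(i)/v_i\to-\varepsilon(z)$. Hence (E) applies, for all $z\in(1,z_0)$, to every stationary policy with $u_i=1$ for large $i$. Indeed, the drift forces visits to a finite set, from which immigration leads to any sufficiently large state.

## 3. The Candidate Policy within the Class $\mathbf P$

Let $\pi^x$ and $g_x$ be the equilibrium distribution and the average cost of $P_x$, and write $m=\pi^1$. Since $\delta>0$, we have $\pi_i^x>0$ for $i\ge x-1$.

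The set $\{x,x+1,\dots\}$ can be entered only through the transition $x-1\to x$. For $j\ge x$, the ratio $\pi^x_j/\pi^x_{x-1}$ is therefore $\nu$ times the mean time spent in $j$ during one visit to this set. The policies $P_x$ and $P_1$ agree on the set, so

$$\pi_j^x=\frac{\pi^x_{x-1}}{m_{x-1}}\,m_j,\qquad j\ge x.\tag{3.1}$$

Define sequences $\tau$ and $\kappa$ by $\tau_0=\kappa_0=0$ and

$$\Delta\tau_i=\frac1\nu\sum_{l=0}^i\theta^{i-l},\qquad \Delta\kappa_i=\frac1\nu\sum_{l=0}^i\theta^{i-l}d_l,$$

so that $Q\tau=1$ and $Q\kappa=d$. Put $T=\tau-K\tau$ and $C=\kappa-K\kappa$. By (2.2), $T_j>0$ for $j\ge1$.

Both $\tau$ and $\kappa$ are $O(z^i)$ for $\max\{1,\theta\}<z<z_0$. Applying $\pi Gy=0$ to them gives

$$\sum_{j\ge x}\pi_j^xT_j=1,\qquad \sum_{j\ge x}\pi^x_jC_j=\sum_{i\ge0}\pi^x_id_i.$$

Together with (3.1), this yields

$$g_x=\frac{\sum_{j\ge x}m_j(k+C_j)}{\sum_{j\ge x}m_jT_j}.\tag{3.2}$$

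Set

$$F(x)=g_xT_x-C_x-k.\tag{3.3}$$

Separating the terms $j=x$ in (3.2), we obtain

$$g_{x+1}-g_x=\frac{m_xF(x)}{\sum_{j>x}m_jT_j}=\frac{m_x(g_{x+1}T_x-C_x-k)}{\sum_{j\ge x}m_jT_j}.\tag{3.4}$$

Thus $F$ plays the role of the quartic polynomial in [4].

**Proposition 3.1.** *We have $F(x)\ge0$ for infinitely many $x$. In particular,*

$$x^*=\min\{x\ge1:F(x)\ge0\}\tag{3.5}$$

*is finite.*

*Proof.* Otherwise $g_x$ is eventually strictly decreasing, and hence bounded. Since $d_i\to\infty$, the distributions $\pi^x$ are then tight, and a subsequence converges to a distribution $\pi$. Balancing the flow between $\{0,\dots,i\}$ and its complement gives

$$0\le\nu\pi^x_i-\mu\pi^x_{i+1}\le\sum_{j\ge x}\pi^x_j .$$

The right side tends to zero, so $\nu\pi_i=\mu\pi_{i+1}$. This forces $\theta>1$ and $\pi_i=(1-\theta^{-1})\theta^{-i}$. Let $\bar d=\sum_i\pi_id_i$. By Fatou's lemma, $g_x\ge\bar d$ for large $x$.

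The sequence $\bar h=\bar d\tau-\kappa$ satisfies

$$\nu\Delta\bar h_i=\sum_{l\le i}\theta^{i-l}(\bar d-d_l)=\sum_{l>i}\theta^{i-l}(d_l-\bar d).$$

The first sum is nonnegative when $d_i\le\bar d$. The second is nonnegative otherwise, and it tends to infinity with $i$. By (2.2), $\bar dT_x-C_x\to\infty$. Hence $F(x)\to\infty$, a contradiction. $\square$

## 4. Verification of Optimality

Call $x$ *locally optimal* if $F(x)\ge0$ and either $x=1$ or $F(x-1)\le0$. The number $x^*$ is locally optimal. Fix any locally optimal $x$ and put $g=g_x$.

Let $h$ be the relative values of $P_x$ supplied by (E), normalized by $h_0=0$. They are subexponential, because $z$ may be taken arbitrarily close to 1. Let $D=h-Kh$, which measures the benefit of a catastrophe. Then

$$Qh=g-d+w,\qquad w_i=\mathbf 1_{\{i\ge x\}}(D_i-k).\tag{4.1}$$

These equations determine $h$:

$$\begin{aligned}h_i&=g\tau_i-\kappa_i,&&0\le i\le x,\\ \nu h_{i+1}&=(\nu+\mu+1)h_i-\mu h_{i-1}-Kh(i)+g-d_i-k,&&i\ge x.\end{aligned}\tag{4.2}$$

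Our aim is the optimality equation

$$g=\min_{0\le u\le1}\{d_i+ku+Qh(i)-uD_i\},\qquad i\ge0.\tag{4.3}$$

We have $D_0=0$ and $D_i=gT_i-C_i$ for $i\le x$. The two expressions in (3.4) therefore give

$$D_{x-1}\le k\le D_x.\tag{4.4}$$

Hence (4.3) will follow once $D$ is shown to be nondecreasing.

We pass to increments. For a sequence $f$, with $f_{-1}=0$, define

$$Rf(i)=\nu f_{i+1}-(\nu+\mu)f_i+\mu f_{i-1},\qquad Hf(i)=E\bigl[f_{J_i};\,J_{i+1}=J_i+1\bigr].$$

Then $\Delta Q=R\Delta$ and $\Delta K=H\Delta$. The matrix $H$ is nonnegative and lower triangular, with row sums at most 1.

By (4.4), $\Delta w_i=\alpha_i\Delta D_i$, where $\alpha_i=0$ for $i<x-1$, $\alpha_i=1$ for $i\ge x$, and $\alpha_{x-1}$ is a suitable number in $[0,1]$. Regard $\alpha$ as a diagonal matrix. Taking differences in (4.1) gives

$$L\,\Delta h=-\Delta d,\qquad L=R-\alpha(I-H).\tag{4.5}$$

**Lemma 4.1.** *There is a nonnegative matrix $\mathcal G$ such that, for each subexponential $s$, the sequence $\mathcal Gs$ is the unique subexponential solution of $Lf=-s$. Moreover, $\Delta h_i>0$ for all $i\ge0$.*

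*Proof.* The matrix $L$ has nonnegative off-diagonal entries and nonpositive row sums. It generates a chain $Y$ with bounded rates and an additional absorbing state $\partial$.

Let $v_i=z^i$, where $1<z<z_0$, and let $v_\partial=1$. Since $Hv=\Delta Kv/(z-1)$,

$$\frac{Hv(i)}{v_i}=\frac{zEz^{-V_{i+1}}-Ez^{-V_i}}{z-1}\longrightarrow Ez^{-V}.$$

Thus $Lv(i)/v_i\to-\varepsilon(z)$, and $Y$ satisfies the drift condition of (E).

Suppose that $\partial$ is inaccessible from some state. The states accessible from that state form a closed set to which (E) applies, as in Section 2. Its equilibrium distribution $\pi$ charges all large states. Then $0=\pi L\Delta h=-\pi\Delta d<0$ by Condition 2, which is impossible.

So (E) applies to $Y$ with equilibrium concentrated at $\partial$. Extend $s$ and $f$ by zero at $\partial$. Then

$$\mathcal Gs(i)=\int_0^\infty E_is(Y_t)\,dt$$

is a subexponential solution of $Lf=-s$. It is unique because $E_if(Y_t)\to0$ for every subexponential $f$. Finally, $\Delta h=\mathcal G\Delta d>0$, since from any state $Y$ can reach a state where $\Delta d$ is positive. $\square$

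The next lemma is where the special form (2.1) is needed.

**Lemma 4.2.** *There are a nonnegative matrix $M$, with row sums at most 1, and a sequence $c$ such that*

$$RHf=MRf+f_0c\tag{4.6}$$

*for all subexponential $f$, and the following hold.*

(i) *$c_1\ge-\mu\Pr(A=1)$, and $c_i\ge0$ for $i\ge2$.*

(ii) *For some $z>1$, the weights $\omega_i=z^{-(i-x)^+}$ satisfy*

$$\sum_i\omega_iM_{ij}\le\begin{cases}\omega_j,&j\le x,\\ (1-\psi(z))\,\omega_j,&j>x.\end{cases}$$

*Proof.* Put $Sf(i)=f_{i-1}$ and $H_pf(i)=pEf_{\operatorname{Bin}(i,p)}$. When $(A,\xi,B)$ has the fixed value $(a,p,b)$, we have $H=S^aH_pS^b$. We treat the factors separately and then average.

Let $\chi_j$ be the indicator of state $j$. Direct substitution gives

$$RS^bf=S^bRf+\nu f_0\chi_{b-1},\qquad b\ge1.\tag{4.7}$$

Next put $q=1-p$, $r=Rf$ and $\phi_j=f_{j+1}-f_j$, with $\phi_{-1}=f_0$. Then $r_j=\nu\phi_j-\mu\phi_{j-1}$. Solve this recursion forwards if $\theta\le1$, and backwards if $\theta>1$, using subexponential growth in the second case. The result is

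$$(\nu-\mu)\phi_j=\Gamma r(j)+\mu(1-\theta)^+\theta^jf_0,\tag{4.8}$$

where

$$\Gamma_{jl}=\begin{cases}(1-\theta)\,\theta^{j-l}\,\mathbf 1_{\{l\le j\}},&\theta\le1,\\ (1-\theta^{-1})\,\theta^{j+1-l}\,\mathbf 1_{\{l>j\}},&\theta>1.\end{cases}$$

In both cases $\Gamma$ is nonnegative, with row sums at most 1.

Let $y=H_pf$. For $i\ge1$, let $Z_i$ have the law $\operatorname{Bin}(i-1,p)$. Then

$$y_i-y_{i-1}=p^2E\phi_{Z_i},\qquad y_{i+1}-y_i=p^2E[q\phi_{Z_i}+p\phi_{Z_i+1}].$$

Consequently,

$$Ry(i)=p^2E\bigl[p\,r_{Z_i+1}+q(\nu-\mu)\phi_{Z_i}\bigr],\qquad i\ge1.$$

At the boundary, $Ry(0)=p^2r_0-pq\mu f_0$. Define

$$M_pr(0)=p^2r_0,\qquad M_pr(i)=p^2E\bigl[p\,r_{Z_i+1}+q\,\Gamma r(Z_i)\bigr],\quad i\ge1.$$

This matrix is nonnegative, has row sums at most 1, and equals $I$ when $p=1$. By (4.8),

$$RH_pf=M_pRf+f_0c^p,\qquad c_0^p=-pq\mu,\qquad 0\le c^p_i\le\mu\quad(i\ge1).\tag{4.9}$$

Combining (4.7) and (4.9) gives $RH_pS^bf=M_pS^bRf+f_0c'$. Here $c'=c^p$ if $b=0$, and $c'=\nu M_p\chi_{b-1}\ge0$ if $b\ge1$. One more application of (4.7) when $a=1$ shows that (4.6) holds with $M=S^aM_pS^b$ and

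$$c=\begin{cases}c',&a=0,\\ Sc'+\nu p\,\mathbf 1_{\{b=0\}}\chi_0,&a=1.\end{cases}$$

Now average over $(A,\xi,B)$. The sequences $c$ are uniformly bounded. For $l>i$, the entries $M_{il}$ vanish if $\theta\le1$ and are at most $\theta^{i-l}$ if $\theta>1$. Averaging is therefore legitimate, and it gives (4.6) and (i).

For (ii), let $z\ge1$, with $z<\theta$ if $\theta>1$. The weights $\omega_i=z^{-(i-x)^+}$ satisfy $\omega_{i+1}\le\omega_i\le z\omega_{i+1}$. Summing a geometric series gives

$$\sum_j\omega_{j+1}\Gamma_{jl}\le\lambda(z)\omega_l,\qquad \lambda(z)=\begin{cases}1,&\theta\le1,\\ (\theta-1)/(\theta-z),&\theta>1.\end{cases}$$

For $p>0$ we have $\sum_{i\ge1}\Pr(Z_i=j)=1/p$, and only indices $i\ge j+1$ contribute. Hence $\sum_{i\ge1}\omega_i\Pr(Z_i=j)\le\omega_{j+1}/p$, and so

$$\sum_i\omega_i(M_p)_{il}\le\bigl(p^2+pq\lambda(z)\bigr)\omega_l .$$

For $l=0$, the term $p^2$ comes from row 0. The bound is trivial for $p=0$. It also holds for $S^aM_pS^b$, because $\omega$ is nonincreasing. Thus

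$$\sum_i\omega_iM_{il}\le E\bigl[\xi^2+\xi(1-\xi)\lambda(z)\bigr]\,\omega_l.\tag{4.10}$$

Taking $z=1$ shows that the column sums of $M$ are at most 1. This proves (ii) for $j\le x$ and every $z>1$, since then $\omega_i\le1=\omega_j$.

Let $j>x$. If $E\xi<1$, the factor in (4.10) tends to $E\xi$ as $z\downarrow1$, while $\psi(z)\to0$. So any $z$ close enough to 1 will do. If $\xi=1$ almost surely, then $M=ES^V$. In that case $\sum_i\omega_iM_{ij}=\omega_jEz^{-V}$, and (2.4) completes the proof. $\square$

**Lemma 4.3.** *The sequence $\{D_i\}$ is nondecreasing.*

*Proof.* For total catastrophes, $D=h$ and Lemma 4.1 applies. Otherwise $d$ is convex, so $\Delta d$ is a countable nonnegative combination of step sequences $s_i=\mathbf 1_{\{i\ge n\}}$, $n\ge0$. We have $\Delta D=(I-H)\mathcal G\Delta d$, where $\mathcal G\ge0$ and each row of $H$ has finite support. It is therefore enough to fix one such $s$, put

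$$f=\mathcal Gs\ge0,\qquad e=(I-H)f,$$

and prove that $e\ge0$. Note that $Rf=\alpha e-s$.

First consider the states up to $n$. If $0\le f_0\le\dots\le f_i$, then $e_i\ge0$, because $H$ is lower triangular and substochastic. If also $i<n$, then

$$\nu(f_{i+1}-f_i)=\mu(f_i-f_{i-1})+\alpha_ie_i\ge0.$$

By induction, $e_i\ge0$ for $i\le n$. The set $\Lambda=\{i:e_i<0\}$ is thus contained in $\{n+1,n+2,\dots\}$. Suppose that it is not empty.

By (4.6), $Re=(I-M)Rf-f_0c$. Equivalently,

$$Ne=-(s-Ms)-f_0c,\qquad N=R-\alpha+M\alpha.\tag{4.11}$$

The off-diagonal entries of $N$ are nonnegative. Write $e=e^+-e^-$. For $i\in\Lambda$ we have $e_i^+=0$ and $s_i=1\ge Ms(i)$. Hence

$$Ne^-(i)=Ne^+(i)-Ne(i)\ge\mu e_{i-1}^++f_0c_i\ge0,\qquad i\in\Lambda.\tag{4.12}$$

The last inequality uses Lemma 4.2(i). When $i=1$, it also uses $e_0=\Pr(J_1=0)f_0\ge\Pr(A=1)f_0$.

Take the weights of Lemma 4.2(ii). For $j\ge1$,

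$$\sum_i\omega_iN_{ij}=\bigl[\nu\omega_{j-1}+\mu\omega_{j+1}-(\nu+\mu)\omega_j\bigr]-\alpha_j\Bigl(\omega_j-\sum_i\omega_iM_{ij}\Bigr).$$

For $j\le x$, the square bracket is nonpositive. For $j>x$, it equals $\psi(z)\omega_j$, and $\alpha_j=1$. In both cases Lemma 4.2(ii) gives $\sum_i\omega_iN_{ij}\le0$.

Deleting nonnegative off-diagonal terms, we get $\sum_{i\in\Lambda}\omega_iN_{ij}\le0$ for $j\in\Lambda$. This inequality is strict for $j=\min\Lambda$, since the deleted entry $N_{j-1,j}$ is at least $\nu$. By (4.12),

$$0\le\sum_{i\in\Lambda}\omega_iNe^-(i)=\sum_{j\in\Lambda}e_j^-\sum_{i\in\Lambda}\omega_iN_{ij}<0.$$

The double sum converges absolutely, because $\sum_i\omega_i|N_{ij}|=O(z^{-j})$ and $e$ is subexponential. This contradiction proves the lemma. $\square$

Equation (4.3) is now established. Since $h$ may grow faster than $d$, optimality among all policies still requires an argument.

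**Lemma 4.4.** *For every policy and every initial state, the lower limit of (2.3) as $t\to\infty$ is at least $g$.*

*Proof.* We first bound $D$ along a subsequence. Put $f=\Delta h$ and fix $z\in(1,z_0)$. The positive sequence $f_iz^{-i}$ tends to zero, so it reaches a new minimum infinitely often. At such an index $n$, we have $f_{n-l}\ge z^{-l}f_n$ for $0\le l\le n$. By (2.2),

$$D_n\ge\frac{1-Ez^{-V_n}}{z-1}f_n,\qquad Qh(n)\le\frac{\psi(z)}{z-1}f_n .$$

By (2.4), there is $\varepsilon'\in(0,1)$ with $\psi(z)\le(1-\varepsilon')(1-Ez^{-V_n})$ for large $n$. Then $Qh(n)\le(1-\varepsilon')D_n$. Equation (4.1) now shows that

$$\varepsilon'D_n\le k+d_n\quad\text{for infinitely many }n.\tag{4.13}$$

For such an $n$, let $y_i=h_{\min(i,n)}$. If $i<n$, then $G_uy(i)=G_uh(i)$. If $i\ge n$, monotonicity of $h$ and of $J_i$ gives $Ky(i)\ge Kh(n)$, so

$$G_uy(i)\ge-\mu f_{n-1}-D_n\ge-(1+\mu/\delta)D_n .$$

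By (4.3) and (4.13), there is a constant $\gamma$, independent of $n$, such that

$$d_i+ku+G_uy(i)\ge g-\gamma(1+d_n)\mathbf 1_{\{i\ge n\}}\tag{4.14}$$

for all $i$ and $u$.

Let $\ell$ be the lower limit of (2.3), which we may assume finite. Along a sequence of times realizing $\ell$, the distributions $t^{-1}\int_0^t\Pr(X_s\in\cdot)\,ds$ are tight. A subsequence converges to a distribution $\pi$, and $\sum_i\pi_id_i\le\ell$ by Fatou's lemma.

Integrate (4.14) along the process and take expectations. Since $y$ is bounded, the martingale property shows that the time average of the term $G_uy$ tends to zero. Therefore

$$\ell\ge g-\gamma(1+d_n)\sum_{i\ge n}\pi_i\ge g-\gamma\sum_{i\ge n}(1+d_i)\pi_i.$$

Letting $n\to\infty$ through the indices in (4.13) gives $\ell\ge g$. $\square$

Every locally optimal $x$ thus gives an optimal policy. It remains to describe the sequence $\{g_x\}$, and for this we take $x=x^*$.

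Consider a stationary policy with $u_i=1$ for large $i$ and with equilibrium distribution $\pi$. By (4.3) and (E), its average cost exceeds $g$ by

$$\sum_i\pi_i\bigl[(D_i-k)^+-u_i(D_i-k)\bigr].\tag{4.15}$$

Suppose that $F(n)<0$ for some $n>x^*$. By Proposition 3.1 there is a least $n'>n$ with $F(n')\ge0$. It is locally optimal, so $g_{n'}=g$. Since $\pi^{n'}_{n'-1}>0$, formula (4.15) gives $D_{n'-1}=k$. By (4.4) and Lemma 4.3, $D_j=k$ for $x^*\le j<n'$. Then (4.15) gives $g_n=g$, whence $g_{n+1}<g$, which is impossible. So $F(n)\ge0$ for all $n\ge x^*$.

We have proved our main result.

**Proposition 4.5.** *Let $\nu>0$, $\mu\ge0$ and $k>0$, let the catastrophes have the form (2.1), and assume Conditions 1–3. Define $x^*$ by (3.2), (3.3) and (3.5).*

(i) *The policy $P_{x^*}$ is average-cost optimal among all policies, from every initial state.*

(ii) *The constant $g=g_{x^*}$ and the sequence (4.2), with $x=x^*$, solve the optimality equation (4.3).*

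(iii) *The average costs satisfy $g_1>\dots>g_{x^*}\le g_{x^*+1}\le g_{x^*+2}\le\cdots$.*

*Remark 4.6.* Take total catastrophes, $\mu=\nu$ and $d_i=i$. Then $\tau_i=i(i+1)/(2\nu)$ and $\kappa_i=(i^3-i)/(6\nu)$. The first line of (4.2) is the cubic found in [4], and we recover Proposition 4.2 of that paper.

*Remark 4.7.* If $0<EV\le\nu-\mu$, no stationary policy has an equilibrium distribution. Indeed, summing the balance equations across all cuts would give $\nu=\sum_{i\ge1}\pi_i(\mu+u_iEV_i)$. The lowest state in the support of $\pi$ has no downward transitions, so this sum is strictly less than $\mu+EV$.

*Remark 4.8.* The critical number $x^*$ is nondecreasing in $k$. Since $\Delta\tau$ is positive and nondecreasing, $\Delta T=(I-H)\Delta\tau\ge0$. By (3.2), the coefficient of $k$ in $F(x)$ is therefore nonpositive.

## 5. Explicit and Numerical Results

In this section $d_i=i$. For $\mu\ne\nu$,

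$$\Delta\tau_i=\frac{1-\theta^{i+1}}{\nu-\mu},\qquad \Delta\kappa_i=\frac{i+1-\nu\Delta\tau_i}{\nu-\mu}.$$

For $\mu=\nu$, the sequences $\tau$ and $\kappa$ are those of Remark 4.6.

Consider geometric catastrophes with $\Pr(B>n)=\beta^n$, $0\le\beta<1$, and let $\beta=1$ stand for total catastrophes. Condition 1 reads

$$\sigma:=1-(\nu-\mu)(1-\beta)>0.$$

By (2.2),

$$T_i=\sum_{l=1}^i\beta^{l-1}\Delta\tau_{i-l},\qquad C_i=\sum_{l=1}^i\beta^{l-1}\Delta\kappa_{i-l},\qquad \Delta h_i=D_{i+1}-\beta D_i.$$

Equation (4.1) holds for the relative values of every $P_x$. For $i\ge x$ it becomes

$$\nu D_{i+1}-(\nu\beta+\mu+1)D_i+\mu\beta D_{i-1}=g_x-k-i .$$

A particular solution is

$$\ell_i=\frac{i+k-g_x}{\sigma}+\frac{\nu-\mu\beta}{\sigma^2}.$$

The characteristic polynomial is nonnegative at 0 and equals $-\sigma$ at 1. It therefore has one root greater than 1, and one root in $[0,1)$, namely

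$$\eta=\frac{\nu\beta+\mu+1-\sqrt{(\nu\beta+\mu+1)^2-4\nu\mu\beta}}{2\nu}.$$

Subexponential growth excludes the larger root. Hence

$$D_i=\begin{cases}g_xT_i-C_i,&i\le x,\\ \ell_i+(g_xT_{x-1}-C_{x-1}-\ell_{x-1})\,\eta^{\,i-x+1},&i\ge x-1.\end{cases}\tag{5.1}$$

Equating the two expressions at $i=x$ gives

$$g_x=\frac{\sigma(C_x-\eta C_{x-1})+\eta+(1-\eta)\bigl[x+k+(\nu-\mu\beta)/\sigma\bigr]}{\sigma(T_x-\eta T_{x-1})+1-\eta}.\tag{5.2}$$

Formulas (3.5), (5.1) and (5.2) solve the optimality equation in closed form. For $\beta=1$, they settle for every $k$ the asymmetric case considered in Section 6 of [4].

Table 1 lists some values obtained from (5.2). Its last row agrees with the tables in [4].

**Table 1:** The pairs $x^*,\ g_{x^*}$ for $\nu=\mu=1$.

| $\beta\setminus k$ | 1 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| 0 | 1, 1.50 | 2, 3.00 | 4, 4.20 | 5, 6.00 | 9, 9.60 |
| 1/2 | 1, 1.22 | 3, 2.26 | 4, 3.10 | 5, 4.31 | 8, 6.82 |
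| 1 | 1, 1.00 | 3, 1.63 | 4, 2.10 | 5, 2.71 | 7, 3.80 |

When $\mu=0$, the ingredients of (3.2) are also explicit for the other two standard kinds. For binomial catastrophes,

$$T_j=\frac{(1-p)j}{\nu},\qquad C_j=\frac{(1-p^2)j(j-1)}{2\nu},\qquad \sum_jm_js^j=\prod_{n\ge0}\frac1{1+\nu p^n(1-s)}.$$

The product is well known (compare [8]). It follows by iterating the equation $[1+\nu(1-s)]\Phi(s)=\Phi(1-p+ps)$ for the generating function $\Phi$ of $m$.

For uniform catastrophes, the balance equations are $\nu m_i=(i+1)\sum_{j>i}m_j/j$. For $j\ge1$ we obtain

$$T_j=\frac{j+1}{2\nu},\qquad C_j=\frac{j^2-1}{3\nu},\qquad \frac{m_j}{m_{j-1}}=\frac{\nu(j+1)}{(\nu+1)j+1}.$$

## 6. Failure of the Control-Limit Property

In both examples below, $\mu=0$ and $V=\infty$. The optimality equation reads

$$\nu\Delta h_i=g-d_i+(D_i-k)^+.\tag{6.1}$$

The drift condition of Section 2 holds, so (4.15) is valid for any subexponential solution of (6.1).

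*Example 6.1 (nonconvex damage).* Take binomial catastrophes with $p=1/2$, and let $\nu=1$, $k=15/2$ and $g=16$. Let $\Delta h_0=16$, $\Delta h_1=4$ and $\Delta h_i=3$ for $i\ge2$. Then

$$D_1=8,\qquad D_i=\frac{3i}2+\frac{i+14}{2^i}\quad(i\ge2).$$

Thus $D_i>k$ for $i=1$ and $i\ge5$, while $D_i<k$ for $i=2,3,4$. Equation (6.1) holds with

$$d_0=0,\qquad d_1=\frac{25}2,\qquad d_2=d_3=d_4=13,\qquad d_i=D_i+\frac{11}2\quad(i\ge5).$$

Conditions 1 and 2 are satisfied, and only Condition 3 fails.

*Example 6.2 (a monotone catastrophe).* Let $d_i=i$ and $\nu=k=2$. Replace (2.1) by $J_0=J_1=0$ and $J_i=1$ for $i\ge2$. The numbers of survivors and of victims are both nondecreasing in $i$. Equation (6.1) holds with

$$g=\frac{38}9,\qquad \Delta h=\Bigl(\frac{19}9,\frac{15}9,\frac{10}9,1,1,\dots\Bigr).$$

Here $D_1=19/9>k$, $D_2=15/9<k$, and $D_i=i-2/9>k$ for $i\ge3$.

In each example, the policy that acts exactly where $D_i>k$ has average cost $g$. The policy $P_1$ takes the wrong action in state 2, and every other $P_x$ takes the wrong action in state 1. Both states have positive equilibrium probability under every $P_x$. By (4.15), $g_x>g$ for all $x$, so no control-limit policy is optimal.

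## 7. Discussion

For total catastrophes, the control-limit property follows from monotonicity of the relative values. The examples of Section 6 have increasing relative values and no optimal control-limit policy, so partial catastrophes require more. For catastrophes of the form (2.1) and convex damage, the relation (4.6) supplies what is missing.

Under Conditions 1–3, a control-limit policy that is no worse than its neighbours is optimal among all policies. This removes the need to minimize the average cost analytically, which was the obstacle for unequal rates in [4]. In general the critical number is expressed through the equilibrium distribution of $P_1$, and for geometric and total catastrophes with linear damage the whole solution is elementary.
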